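# Equivalence of the Relaxed and Original Rendezvous Problems: Two Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lu and Liu (2013) states that, under a mild assumption, a fuel-optimal rendezvous problem and its conic relaxation have the same solutions. Two counterexamples show that this statement is false, so it has no proof at full strength. A corrected theorem is proved in a few lines, without the maximum principle, by integrating the mass equation backward. It allows inverse-square gravity, interior-point constraints, and arcs on the boundary of the approach corridor. It assumes that relaxed solutions exist and obey the original plume constraint, and that the best attainable final mass drops when the initial mass is slightly reduced. For plume angles below 90 deg, the mass assumption may be replaced by uniqueness of the relaxed solution. For the same angles, and without any of these assumptions, the two problems have the same infimal cost for all but countably many values of the thrust bound.

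## I. Introduction

CONIC optimization is attractive for planning rendezvous and proximity operations onboard a spacecraft. To use it, the thrust magnitude is replaced by a slack variable, a device due to Açıkmeşe and Ploen [2]. The resulting trajectory can be flown as computed only if the slack variable equals the thrust magnitude. Lu and Liu [1, Proposition 2] assert that this equality holds at the optimum of a rendezvous problem with inverse-square gravity, an approach corridor, a plume constraint, and interior-point constraints. Their argument uses the maximum principle, jump conditions for the costate, and four lemmas.

Related results treat pointing constraints [3], active state constraints in linear systems [4], and general control sets [5]. They rest on optimality conditions together with controllability, normality, or observability hypotheses. A recent proof for lunar landing also uses Pontryagin's principle [6]. It is known that a velocity costate parallel to the pointing axis needs separate treatment [3,7,8]. It is also known that, when the thrust has a positive lower bound, a relaxed solution can be inadmissible and need repair [9,10]. To the author's knowledge, neither a counterexample to the theorem of [1] nor the argument of Sec. III has been recorded.

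A simpler proof of the theorem as printed cannot be given, because the theorem is false (Sec. VI). This paper proves three replacements. Section III obtains the conclusion of [1] from a single formula, assuming that relaxed solutions exist and obey the original plume constraint, and that a slightly smaller initial mass lowers the best final mass. The other two results require a plume angle below 90 deg, or no plume constraint. Section IV replaces the mass assumption by uniqueness or by a selection rule. Section V drops both assumptions and proves equality of the infimal costs, except for countably many thrust bounds.

## II. Problem Formulation

In the dimensionless variables of [1], the chaser obeys

$$\ddot r=g(r)+T/m,\qquad g(r)=-r/\|r\|^3 \tag{1}$$

$$\dot m=-\|T\|/v_{\rm ex},\qquad \|T\|\le T_{\max} \tag{2}$$

on a fixed interval $[0,t_f]$. The initial value of $x=(r,\dot r)$ and the initial mass $m_0$ are given. Controls are measurable and are identified when equal almost everywhere (a.e.). Trajectories satisfy $r\ne0$ and $m>0$.

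The target has position $r_t(t)$ and state $x_t(t)$. Its docking axis is a unit vector $n(t)$, taken to be twice continuously differentiable. For $0<\alpha<\pi/2$, let $K(t)=\{d:\|d\|\cos\alpha\le n(t)^Td\}$. The *original problem* is to minimize $\int_0^{t_f}\|T\|\,dt$ subject to Eqs. (1) and (2) and

$$r(t)-r_t(t)\in K(t),\qquad t\in I_c \tag{3}$$

$$n^TT\le\|T\|\cos\theta\quad\text{a.e. in } I_p \tag{4}$$

$$C_ix(t_i)+d_i=0,\qquad 0<t_1<\dots<t_l<t_{l+1}=t_f \tag{5}$$

The corridor constraint (3) and the plume constraint (4) apply on prescribed closed intervals $I_c$ and $I_p$, either of which may be empty. The plume angle satisfies $0<\theta<\pi$. When $I_p$ is empty, conditions on $\theta$ are to be ignored.

One geometric fact will be used. The convex cone $K(t)$ contains the closed ball of radius $\sin\alpha$ about $n(t)$. Consequently, constraint (3) is preserved by any displacement of the form

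$$s\,[n(t)+e],\qquad s\ge0,\quad \|e\|\le\sin\alpha \tag{6}$$

## III. Relaxation and a Corrected Equivalence Theorem

The *relaxed problem* keeps Eqs. (1), (3), and (5), and replaces Eqs. (2) and (4) by

$$\dot m=-\eta/v_{\rm ex},\qquad \|T\|\le\eta\le T_{\max} \tag{7}$$

$$n^TT\le\eta\cos\theta\quad\text{a.e. in } I_p \tag{8}$$

Its cost is $\int_0^{t_f}\eta\,dt=v_{\rm ex}[m_0-m(t_f)]$. A *solution* of either problem means a global minimizer. A feasible trajectory of the relaxed problem is called *tight* if $\eta=\|T\|$ a.e. The following observation is essentially Proposition 1 of [1].

**Proposition 1:** If the relaxed problem has a tight solution, then the two problems have the same optimal cost, and the solutions of the original problem are exactly the tight solutions of the relaxed problem.

*Proof:* The feasible trajectories of the original problem are exactly the tight ones, and the two costs agree on them. ∎

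The theorem of [1] asserts that the two problems have the same solutions under the following condition:

> (LL) The relaxed optimal trajectory has no segment on which constraint (8) is active and $n^TT/\cos\theta$ is a constant strictly between $0$ and $T_{\max}$.

This condition is insufficient, and it is replaced here by two assumptions.

**Assumption 1:** Every solution of the relaxed problem satisfies the original plume constraint (4).

The assumption holds automatically if $I_p$ is empty. It also holds if $\theta\ge\pi/2$, because then $\eta\cos\theta\le\|T\|\cos\theta$. Otherwise it is a real restriction, to be checked on the computed thrust. It permits constraint (4) to be active, and it is a necessary condition for the two problems to have the same solutions.

Let $M(\mu)$ be the supremum of the final mass in the relaxed problem with initial mass $\mu$, all other data being unchanged. Set $M(\mu)=0$ if that problem is infeasible.

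**Assumption 2:** $M(\mu)<M(m_0)$ for all $\mu<m_0$ sufficiently close to $m_0$.

In words, starting one gram lighter saves less than one gram of propellant.

The proof below keeps the thrust acceleration fixed while changing the mass, an idea taken from Lemma 4 of [1]. There the mass is integrated forward. The vehicle then becomes heavier and may exceed its thrust bound later. Integrating backward makes it lighter at every instant.

**Proposition 2:** Suppose that the relaxed problem has a solution and that Assumptions 1 and 2 hold. Then every relaxed solution is tight, and the two problems have the same solutions.

*Proof:* Take a relaxed solution, and put $\tau=T/m$ and $\sigma=\eta/m$. For $0<\lambda\le1$, define

$$\sigma_\lambda=(1-\lambda)\sigma+\lambda\|\tau\|,\qquad m_\lambda(t)=m(t_f)\exp\left(\frac1{v_{\rm ex}}\int_t^{t_f}\sigma_\lambda\,ds\right) \tag{9}$$

Then $\|\tau\|\le\sigma_\lambda\le\sigma$. Since $\lambda=0$ in Eq. (9) gives $m$, we have $m_\lambda\le m$.

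The controls $(m_\lambda\tau,\,m_\lambda\sigma_\lambda)$ produce the mass history $m_\lambda$ and the same path $r$, so Eqs. (1), (3), and (5) hold. Equation (7) holds because $m_\lambda\sigma_\lambda\le m\sigma\le T_{\max}$. Equation (8) holds because $n^T\tau$ is at most both $\sigma\cos\theta$ and $\|\tau\|\cos\theta$ on $I_p$. The final mass is unchanged, and hence $M(m_\lambda(0))\ge M(m_0)$.

If the solution were not tight, then $m_\lambda(0)<m_0$, while $m_\lambda(0)\to m_0$ as $\lambda\to0$. This contradicts Assumption 2. Proposition 1 completes the proof. ∎

The proof uses neither the form of $g$ nor the form of the constraints on $x$. It therefore also covers gravity harmonics, speed limits, and keep-out zones. If the final mass is prescribed and the initial mass is free, Assumption 2 is unnecessary, because Eq. (9) then lowers the cost of any trajectory that satisfies Eq. (4) and is not tight.

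## IV. Uniqueness and Selection of a Tight Solution

Without Assumption 2, some relaxed solutions may discard mass on purpose. A tight one can be selected by maximizing

$$S=\int_0^{t_f}n^Tr\,dt$$

Selecting among relaxed minimizers by extremizing an integral is a known method in the calculus of variations; see Zagatti [11]. Two lemmas are needed.

**Lemma 1:** Let $\theta<\pi/2$. If a feasible trajectory of the relaxed problem satisfies Eq. (4) and is not tight, then another feasible trajectory has the same cost and a strictly larger $S$.

Appendix A contains the proof.

**Lemma 2:** Suppose that the relaxed problem is feasible and that all its feasible trajectories satisfy $\|r\|\ge r_{\min}$ for some $r_{\min}>0$. Then it has a solution, and $S$ attains a maximum over its solutions.

*Proof:* This is Filippov's compactness argument [12, Chap. 9]. Consider feasible trajectories whose final masses are bounded away from zero. Their accelerations and mass rates are uniformly bounded. Along a subsequence, $(x,m)$ therefore converges uniformly and $(T,\eta)$ converges weakly in $L^2$.

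The control constraints define a closed convex subset of $L^2$, so they hold in the limit. The integrated equations of motion and Eqs. (3) and (5) also pass to the limit, and the cost and $S$ converge. Apply this first to a minimizing sequence, and then to a sequence of solutions along which $S$ tends to its supremum. ∎

**Proposition 3:** Let $\theta<\pi/2$ and let Assumption 1 hold.

1) If the relaxed problem has exactly one solution, then it is also the only solution of the original problem.

2) Under the hypotheses of Lemma 2, the original problem has a solution, and the two optimal costs are equal.

*Proof:* By Lemma 1, a relaxed solution that maximizes $S$ among relaxed solutions is tight. Such a solution exists trivially in case 1, and by Lemma 2 in case 2. Apply Proposition 1. ∎

## V. Equality of Infimal Costs

When Assumption 1 fails, the relaxed thrust points into the forbidden cone. It can be imitated by switching rapidly between two permitted directions. This use of Lyapunov's convexity theorem is classical [12,13], as is the idea of first moving a trajectory into the interior of its state constraint [14]. See [15] for general results on relaxation gaps.

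The following form of Lyapunov's theorem is used [12, Chap. 16]. If $f:[a,b]\to\mathbb R^N$ is integrable and $\lambda:[a,b]\to[0,1]$ is measurable, then some measurable set $E\subset[a,b]$ satisfies $\int_Ef\,dt=\int_a^b\lambda f\,dt$.

Let $J_O$ and $J_R$ be the infimal costs of the original and relaxed problems, regarded as functions of the thrust bound. They take the value $+\infty$ when the problem is infeasible.

**Proposition 4:** Let $\theta<\pi/2$. For every $T'>T_{\max}$,

$$J_O(T')\le J_R(T_{\max})\le J_O(T_{\max}) \tag{10}$$

Consequently, $J_O(T_{\max})=J_R(T_{\max})$ for all but countably many $T_{\max}$.

*Proof:* The second inequality is immediate. For the first, take a feasible relaxed trajectory, put $\tau=T/m$ and $\sigma=\eta/m$, and fix $\delta>0$.

Choose a measurable unit vector orthogonal to $n(t)$. The line through $\tau(t)$ in that direction meets the sphere of radius $\sigma(t)+\delta$ about the origin in two points $\tau_\pm(t)$. Thus,

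$$\|\tau_\pm\|=\sigma+\delta,\qquad n^T\tau_\pm=n^T\tau,\qquad \tau=\lambda\tau_++(1-\lambda)\tau_-$$

for a measurable $\lambda(t)\in[0,1]$. Let $B$ be a bound for $\|\tau_\pm-\tau\|$.

Put $t_0=0$ and $\phi(t)=\prod_{i=0}^{l+1}(t-t_i)^2$, and fix $\varepsilon>0$. Divide each $(t_i,t_{i+1})$ into countably many intervals $[a,b]$ so short that

$$B(b-a)^2\le\varepsilon\sin\alpha\,\min_{[a,b]}\phi$$

On each interval, apply Lyapunov's theorem to $f=(\tau_+-\tau_-,\ t(\tau_+-\tau_-))$. Set $\hat\tau=\tau_+$ on $E$ and $\hat\tau=\tau_-$ elsewhere. Both $\hat\tau-\tau$ and $t(\hat\tau-\tau)$ then have zero integral over each $[a,b]$.

Define $w$ by $\ddot w=\hat\tau-\tau$ and $w(0)=\dot w(0)=0$. Then $w$ and $\dot w$ vanish at every division point and every $t_i$, so $\|w\|\le\varepsilon\phi\sin\alpha$. The path

$$\tilde r=r+\varepsilon\phi\,n+w$$

therefore satisfies the initial condition and Eq. (5). By Eq. (6), it also satisfies Eq. (3).

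The thrust acceleration required by this path is

$$\tilde\tau=\hat\tau+\varepsilon\frac{d^2}{dt^2}(\phi n)+g(r)-g(\tilde r)$$

For small $\varepsilon$, it differs from $\hat\tau$ by at most $\tfrac12\delta\cos\theta$. Hence $\sigma+\delta/2\le\|\tilde\tau\|\le\sigma+2\delta$, and on $I_p$

$$n^T\tilde\tau\le(\sigma+\delta/2)\cos\theta\le\|\tilde\tau\|\cos\theta$$

The mass $\tilde m(t)=m_0\exp(-v_{\rm ex}^{-1}\int_0^t\|\tilde\tau\|\,ds)$ lies between $m(t)e^{-2\delta t_f/v_{\rm ex}}$ and $m(t)$. The thrust $\tilde m\tilde\tau$ is therefore feasible for the original problem with bound $T_{\max}+2\delta m_0$, and its cost tends to the given relaxed cost as $\delta\to0$. This proves Eq. (10).

Finally, $J_O$ is nonincreasing, so it is right-continuous outside a countable set. At every point of right continuity, Eq. (10) gives $J_O=J_R$. ∎

## VI. Counterexamples

Each example satisfies condition (LL) and contradicts the theorem of [1].

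### A. Braking Along the Docking Axis

In this example the relaxed problem has exactly one solution, while the original problem is infeasible.

A positivity property is used twice. Suppose that $\ddot w=kw+f$, with $k\ge0$ continuous and $f\ge0$ integrable, and that $w=\dot w=0$ at one end of the interval. Then $w\ge0$. This follows by Picard iteration of $w(t)=\int_0^t(t-s)(kw+f)\,ds$, with time reversed if necessary.

Fix a unit vector $e$. Let $n=-e$, $0<\theta<\pi/2$, and $I_c=I_p=[0,t_f]$. The only equality constraint is $x(t_f)=x_t(t_f)$. Put

$$m^*(t)=m_0-T_{\max}t/v_{\rm ex},\qquad q(t)=T_{\max}\cos\theta/m^*(t)$$

and solve

$$\ddot z_t=-1/z_t^2,\qquad \ddot z^*=-1/z^{*2}-q$$

backward from $z_t=z^*=2$ and $\dot z_t=\dot z^*=0$ at $t_f$. Take $t_f$ small enough that $m^*>0$ and $z_t,z^*>1$. The target follows the rectilinear Keplerian orbit $r_t=z_te$. The chaser starts from the initial state of $z^*e$.

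The controls

$$T=(T_{\max}\cos\theta)\,n,\qquad \eta=T_{\max} \tag{11}$$

produce the path $r=z^*e$ and satisfy Eqs. (7) and (8). The difference $w=z_t-z^*$ obeys $\ddot w=kw+q$ with $k=(z_t+z^*)/(z_tz^*)^2$, so $w\ge0$. Thus $r-r_t=wn$ lies in the corridor, and Eq. (11) is feasible.

Now take any feasible relaxed trajectory, and put $z=e^Tr$ and $w=z-z^*$. As long as $z>0$,

$$\ddot w=\frac{z+z^*}{(zz^*)^2}\,w+\left(\frac1{z^2}-\frac z{\|r\|^3}\right)+\left(q-\frac{n^TT}{m}\right) \tag{12}$$

The first term in parentheses is nonnegative because $\|r\|\ge z$. The second is nonnegative because $n^TT\le\eta\cos\theta\le T_{\max}\cos\theta$ and $m\ge m^*$. Hence $z\ge z^*>1$ on every initial interval where $z>0$, and so on all of $[0,t_f]$.

All three terms of Eq. (12) are now nonnegative. Since $w(0)=\dot w(0)=w(t_f)=0$, all three vanish a.e. It follows that $r=z^*e$, that $T$ is parallel to $n$, and that $n^TT/m=q$. The last equality forces $\eta=T_{\max}$, and then Eq. (11).

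The only feasible relaxed control is therefore Eq. (11), which is not tight. The original problem is infeasible. Condition (LL) holds because $n^TT/\cos\theta$ equals $T_{\max}$. The example also shows that Assumption 1 cannot be removed from Proposition 3, and that exceptional thrust bounds do occur in Proposition 4.

The corresponding gap in [1] follows Eq. (32) of that paper. The multiplier of $\|T\|\le\eta$ is declared nonzero, but it can vanish when the velocity costate is parallel to $n$.

### B. Discarding Mass at a Hold Point

This example has no plume constraint, so condition (LL) is vacuous. The failure occurs for an open interval of initial masses.

Let the target be in a circular orbit of radius $R$, with $n$ along its velocity and $I_c=[0,t_f]$. The chaser starts on the same orbit, ahead by an angle $\psi\in(0,2\alpha)$. Every point of the orbit that leads the target by an angle in $[0,\psi]$ lies in the corridor. The corridor stays at least $R\cos\alpha$ from the center of attraction.

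Impose two equality constraints. At a time $t_1\in(0,t_f)$, the chaser must have the position and velocity that it would reach by coasting. At $t_f$, it must satisfy $x(t_f)=x_t(t_f)$.

Let $\mathcal M$ be the set of masses $m(t_1)$ for which the leg $[t_1,t_f]$ is feasible in the relaxed problem.

1) The set $\mathcal M$ is nonempty. Moving along the circle while smoothly reducing the lead from $\psi$ to zero, with zero rate at both ends, requires a bounded thrust acceleration. A sufficiently light vehicle can supply it.

2) The set $\mathcal M$ is bounded. As $m(t_1)\to\infty$, the thrust acceleration tends uniformly to zero. The path then tends to the coasting path, which misses the target.

Put $\bar\mu=\sup\mathcal M$, and choose

$$\bar\mu<m_0<\bar\mu+T_{\max}t_1/v_{\rm ex}$$

The relaxed problem is feasible, since coasting with $T=0$ and a suitable constant $\eta\le T_{\max}$ brings the mass into $\mathcal M$ at $t_1$. By Lemma 2, it has a solution. In that solution $m(t_1)\le\bar\mu<m_0$, so $\int_0^{t_1}\eta\,dt>0$.

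Now replace $T$ by zero on $[0,t_1]$, and keep $\eta$. The state and mass at $t_1$ are unchanged, as is the cost, and the coasting arc lies in the corridor. The result is a relaxed solution that is not tight. Its thrust history is not even feasible for the original problem, where it would give $m(t_1)=m_0\notin\mathcal M$.

Assumption 2 therefore cannot be removed from Proposition 2. By Proposition 3, the original problem here still has a solution of the same cost, but the two solution sets differ. The corresponding gap in [1] is in Lemma 4, where a larger mass at an intermediate time is taken to contradict optimality. The heavier vehicle may be unable to complete the mission.

## VII. Conclusions

The published equivalence theorem fails in two ways. The relaxed thrust can point into the forbidden cone, and the relaxed vehicle can discard mass to gain acceleration later. If relaxed solutions exist, obey the original plume constraint, and a slightly smaller initial mass lowers the best final mass, then equivalence follows from one backward integration of the mass equation. For plume angles below 90 deg, uniqueness of the relaxed solution can replace the mass assumption. For those angles, the infimal costs agree for all but countably many thrust bounds with none of these assumptions. Checking $\eta=\|T\|$ on each computed solution, as is done in [1], remains a valid safeguard.

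## Appendix A: Proof of Lemma 1

The trajectory will be smoothed on a short interval and pushed along the docking axis.

Choose a Lebesgue point $a\in(0,t_f)$ of $T$ and $\eta$ at which Eq. (1) and the control constraints, including Eq. (4), hold and $\|T(a)\|<\eta(a)$. Choose it distinct from the $t_i$ and from the endpoints of $I_p$. If $a\in I_p$, then Eq. (4) and $\cos\theta>0$ show that Eq. (8) is strict at $a$ as well.

Put $A=\ddot r(a)$ and $\Phi(t)=\int_a^t\|\ddot r-A\|\,ds$. Given a small $\varepsilon>0$, choose $0<h\le\varepsilon$ such that $\Phi(t)<\varepsilon(t-a)$ on $(a,a+h]$. As in Riesz's rising-sun argument, let $b$ minimize $\Phi(t)-\varepsilon(t-a)$ over $[a,a+h]$. Then $b>a$ and, for $t\in[a,b]$,

$$\int_a^t\|\ddot r-A\|\,ds\le\varepsilon(t-a),\qquad \int_t^b\|\ddot r-A\|\,ds\le\varepsilon(b-t) \tag{A1}$$

Let $P$ be the cubic that matches $r$ and $\dot r$ at $a$ and $b$. With $u=(t-a)/(b-a)$, the values $\ddot P(a)$ and $\ddot P(b)$ are the means over $[a,b]$ of $(4-6u)\ddot r$ and $(6u-2)\ddot r$. Both weights have mean 1 and modulus at most 4. Since $\ddot P$ is affine, Eq. (A1) gives $\|\ddot P-A\|\le4\varepsilon$ on $[a,b]$. Integrating twice from the nearer endpoint, and using Eq. (A1) again, yields

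$$\|P-r\|\le\tfrac52\varepsilon\min(t-a,\,b-t)^2\le10\varepsilon\beta,\qquad \beta(t)=\frac{(t-a)^2(b-t)^2}{(b-a)^2} \tag{A2}$$

Leave the trajectory unchanged outside $[a,b]$. On $[a,b]$, set

$$\tilde r=P+\kappa\varepsilon\beta\,n(a),\qquad \kappa=20/\sin\alpha$$

Let $\tilde\eta\in[0,T_{\max}]$ be the mean of $\eta$ over $[a,b]$, let $\tilde m$ be the resulting mass, and put $\tilde T=\tilde m\,[\ddot{\tilde r}-g(\tilde r)]$. Position, velocity, and mass are unchanged at $a$ and $b$. For small $\varepsilon$, the interval contains no $t_i$ and no endpoint of $I_p$. The cost and Eq. (5) are therefore unaffected.

By Eq. (A2), $\tilde r-r=\kappa\varepsilon\beta\,[n(t)+e(t)]$, where

$$\|e(t)\|\le\tfrac12\sin\alpha+\|n(t)-n(a)\|<\sin\alpha$$

for small $\varepsilon$. By Eq. (6), the corridor constraint is preserved. Also, $n^T(\tilde r-r)>0$ on $(a,b)$, so $S$ strictly increases.

Finally, $|\ddot\beta|\le2$, so $\|\ddot{\tilde r}-A\|\le(4+2\kappa)\varepsilon$. As $\varepsilon\to0$, it follows that $\tilde T\to T(a)$ and $\tilde\eta\to\eta(a)$ uniformly on $[a,b]$. The strict inequalities at $a$ therefore persist on $[a,b]$ for small $\varepsilon$, and Eqs. (7) and (8) hold. ∎
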